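\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\accept}{\textsf{accept}}
\newcommand{\post}{\textsf{post}}
\newcommand{\withhold}{\textsf{withhold}}
\newcommand{\client}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{A Short Optimality Proof for the\\ Tas--Boneh Data Availability Contract}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Optimality Proof for the Tas--Boneh Contract}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Data availability committees (DACs) hold the data of Layer~2 systems off chain, and their members can be bribed to withhold it.
Tas and Boneh designed a slashing contract for such committees and showed that it is optimal among the contracts that are symmetric, pay the nodes no rewards, and are secure in the absence of bribes.
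We give a short proof of this theorem in their model, in which accepted bribes are binding and off-chain replies have a timeout.
The main step replays an attack on their contract against any competing contract.
Accepting the replayed offer weakly dominates honest behavior, so there is no need to find the best attack or to identify an equilibrium of the competitor.
The proof covers every strictly increasing concave utility and every recovery threshold.
For the utilities $x^\nu$, $0<\nu\le 1$, it also yields the exact worst-case probability that an on-chain query fails.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Users of a Layer~2 system need access to its state in order to withdraw their funds.
Since storage on chain is expensive, many systems entrust this state to a \emph{data availability committee} (DAC) of $N$ nodes, any $k$ of which can jointly answer a client's query.
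An adversary that controls some nodes and bribes enough of the others can then block the client.

\paragraph{\bf The DAC protocol.}
Tas and Boneh~\cite{TB} deter this attack with collateral.
A client that does not hear from $k$ nodes by a timeout sends its query to a contract, and the nodes must answer on chain.
If fewer than $k$ do so, each silent node forfeits its whole stake.
Otherwise, each silent node pays slightly more than an answer would have cost.

Their main theorem~\cite[Theorem~1]{TB} compares this contract with all contracts that treat the nodes symmetrically, pay them no rewards, and are secure when no bribe is offered.
Within this class, for risk-neutral and risk-averse nodes, it makes three claims:
\begin{itemize}
\item \emph{Compliance.} The contract itself belongs to the class.
\item \emph{Punishment optimality.} Up to an arbitrarily small margin, no contract is more lenient to silent nodes when the query is answered.
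\item \emph{Security optimality.} For every bribery budget, no contract has a smaller worst-case probability of leaving an on-chain query unanswered.
\end{itemize}
The third claim is the hardest.
The original proof~\cite[Appendices~A and~B]{TB} first characterizes the best attack.
For risk-averse nodes, this takes an optimization problem over events indexed by subsets of the committee.
The proof then looks for an equilibrium of each competing contract under that attack, using symmetry and a case analysis of conditional expected utilities.

\paragraph{\bf A shorter proof.}
Neither step is needed.
Take \emph{any} equilibrium of the Tas--Boneh contract under any attack.
Against a competing contract, let the adversary offer the same bribes and sample an outcome of that equilibrium.
If the sample is a failure, it tells the nodes to reproduce it.
Otherwise, it tells them all to answer.
Whatever the other nodes do, accepting this offer is at least as good as rejecting it and answering.
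We may therefore delete the latter strategy, and Nash's existence theorem supplies an equilibrium of what remains.
In it, each node either obeys or stays silent, so failures are at least as frequent as before.

For punishment optimality, we let the corrupt nodes imitate the rational ones and apply the intermediate value theorem.
This includes the case $k=1$, which the corresponding statement~\cite[Theorem~3]{TB} excludes.
All arguments hold for every strictly increasing concave utility, and Nash's theorem is the only game-theoretic result we use without proof.
As in~\cite{TB}, accepted bribes are binding.
Compliance also needs the timeout for off-chain replies, which we make an explicit part of the game (Remark~\ref{rem:timeout}).

\paragraph{\bf Earlier work.}
We know of no proof of the theorem other than that of~\cite{TB}, and we keep several of its ingredients.
These are the compliance argument, the idea that low penalties cause free riding, inequality~\eqref{eq:cover}, and the use of concavity in~\cite[Lemma~2]{TB}.
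The simplification comes from the replay and from the deletion of a dominated strategy, both of which have classical precedents.
Replaying an equilibrium is the idea behind the revelation principle~\cite{myerson}, and commitment to a mediator's lottery goes back to Moulin and Vial~\cite{MV}.
Monderer and Tennenholtz~\cite{MT} study payments that make a desired strategy dominant.
Palfrey and Rosenthal~\cite{PR} analyze mixed equilibria of threshold participation games.

Recent work treats related incentive problems in other models.
Mouallem et al.~\cite{alerting} study alerting protocols with rewards, where a large enough bribe makes silence dominant.
Marsh and Ranchal-Pedrosa~\cite{slack} optimize bounties for threshold tasks without deposits, and Bahrani et al.~\cite{procurement} optimize procurement from partly Byzantine provers.

\paragraph{\bf Evaluation.}
For $U(x)=x^\nu$ with $\nu<1$, Tas and Boneh express the worst-case failure probability as a non-convex program and bound its value from both sides.
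Our two lemmas and a short calculation show that their lower bound is exact (Section~\ref{sec:probability}).
Section~\ref{sec:evaluation} gives the resulting bribes for their Ethereum parameters.
The optimality proof does not depend on these two sections.

\section{Model}
\label{sec:model}

We use the model of~\cite[Section~2]{TB}, with bribes formalized as in~\cite[Appendix~A]{TB}.

\paragraph{Notation.}
Let $[n]=\{1,\ldots,n\}$, and let $|\bx|=\sum_j x_j$ for $\bx\in\{0,1\}^N$.
Vectors are compared coordinatewise.
We ignore the negligible probability that the chain or the cryptography fails.
The game then has no security parameter, so ``overwhelming probability'' means probability one, and the adversary may sample any fixed distribution.

\paragraph{Environment and the Adversary.}
A client $\client$ needs verifiable responses, called \emph{clues}, from $k\ge1$ of the $N$ nodes.
The adversary controls the last $f\le N-k$ nodes, which we call \emph{corrupt}.
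The nodes in $[N-f]$ are \emph{rational}: each maximizes the expected utility of its payoff, for a strictly increasing concave function $U:[0,\infty)\to\mathbb{R}$.
This includes the risk-neutral and risk-averse utilities $x^\nu$, $0<\nu\le1$, of~\cite{TB}.
The client may have any strictly increasing utility on $\mathbb{R}$.

\paragraph{Actions, Payoffs, and the Game.}
Each node stakes $p_s$ coins, pays $p_w\ge0$ if it posts a clue on chain, and starts with $C=p_s+p_w$.
Once a query reaches the contract, the nodes simultaneously post ($x_i=1$) or withhold ($x_i=0$).
The query \emph{fails} if $|\bx|<k$.
A \emph{slashing function}, or \emph{contract}, $g$ then pays $g_i(\bx)\ge-p_s$ to node $i$ and $g_\client(\bx)$ to the client.
Before bribes, node $i$ thus has payoff
\[
C-p_wx_i+g_i(\bx)\ \ge\ 0 .
\]
The theorem concerns two games.
In both, Nash equilibria may be mixed.

In the \emph{sub-game}, a query is already in the contract.
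A \emph{$p_0$-adversary} offers bribes $b_i\ge0$ to the rational nodes, with $\sum_i b_i\le p_0$.
Each of them independently chooses one of three strategies:
\begin{itemize}
\item \accept: receive $b_i$, and let the adversary set $x_i$;
\item \post: reject the offer, and play $x_i=1$;
\item \withhold: reject the offer, and play $x_i=0$.
\end{itemize}
The adversary draws the actions of the corrupt and accepting nodes from an announced joint distribution, which may depend on who accepts.
Acceptance is binding, for instance through a trusted third party.

The \emph{dynamic game} is needed only for adversaries that offer no bribes.
Nodes can send clues to the client over the network, for free, until a timeout at the end of slot~1.
The client can pay $p_c\ge0$ to query the contract by slot~2, and the nodes then post or withhold in the following slot.
The client starts with payoff $0$ and gains $p_f$ if it holds $k$ clues when slot~4 begins.
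If there is no query, every node keeps $C$.

\paragraph{Security.}
A strategy profile of the dynamic game is \emph{secure} if, with probability one, the client holds $k$ clues when slot~4 begins.

\section{The Optimal Contract}
\label{sec:contract}

Fix a compensation $p_{\mathrm{comp}}$ with $p_c<p_{\mathrm{comp}}<\min(p_s,p_f)$.
Let $0<\epsilon\le p_s-p_w$, so that no penalty below exceeds the stake.
The contract $g^\epsilon$ of Tas and Boneh is
\[
g^\epsilon_i(\bx)=
\begin{cases}
0 & \text{if } x_i=1,\\
-p_s & \text{if } x_i=0,\ |\bx|<k,\\
-p_w-\epsilon & \text{if } x_i=0,\ |\bx|\ge k,
\end{cases}
\qquad
g^\epsilon_\client(\bx)=
\begin{cases}
p_{\mathrm{comp}} & \text{if } |\bx|<k,\\
0 & \text{if } |\bx|\ge k.
\end{cases}
\]

\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:properties} recalls the definition of optimality, and Section~\ref{sec:optimality} establishes it for $g^\epsilon$.
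Section~\ref{sec:probability} computes the failure probability.

\subsection{Contract Properties}
\label{sec:properties}

The following axioms and definitions are those of~\cite[Section~4.1]{TB}.
\begin{itemize}
\item \emph{A1: Symmetry.} Permuting the nodes' actions permutes their payments in the same way.
\item \emph{A2: No Reward.} For all $\bx$, every $g_i(\bx)\le0$, and $g_\client(\bx)+\sum_i g_i(\bx)\le0$.
\item \emph{A3: Security Under No Attack.} For every adversary that offers no bribes, every Nash equilibrium of the dynamic game is secure.
\item \emph{A4: $B$-Minimal Punishment.} If $|\bx|\ge k$, then every $g_i(\bx)\ge-B$.
\end{itemize}

\begin{definition}
A contract is \textbf{compliant} if it satisfies A1--A3, and A4 for some $B$.
It is \textbf{$(p_0,q)$-tolerant} if, for every $p_0$-adversary, the query fails with probability at most $1-q$ in every Nash equilibrium of the sub-game.
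\end{definition}

\begin{definition}
Let $g$ be a compliant contract.
\begin{itemize}
\item It is \textbf{security-optimal} if for each $p_0\ge0$ it is $(p_0,q_0)$-tolerant for some $q_0\in[0,1]$ such that no compliant contract is $(p_0,q)$-tolerant with $q>q_0$.
\item It is \textbf{$\epsilon$-punishment-optimal} if it satisfies A4 for some $B$ such that no compliant contract satisfies A4 with a constant below $B-\epsilon$.
\end{itemize}
A family indexed by $\epsilon$ is \textbf{optimal} if each member is compliant and has both properties.
\end{definition}

\subsection{Analysis of the Optimal Contract}
\label{sec:optimality}

\begin{theorem}[Tas and Boneh~\cite{TB} for $U(x)=x^\nu$]
\label{thm:main}
In the model of Section~\ref{sec:model}, for every $1\le k\le N-f$ and every strictly increasing concave $U$, the family $g^\epsilon$ of Section~\ref{sec:contract} is optimal.
\end{theorem}

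Theorem~\ref{thm:main} is the conjunction of Theorems~\ref{thm:compliant}, \ref{thm:punishment} and~\ref{thm:security}.
The first two are proved in Appendix~\ref{app:axioms}, and the two lemmas behind the third in Appendix~\ref{app:lemmas}.
We begin with compliance.

\begin{theorem}
\label{thm:compliant}
The contract $g^\epsilon$ satisfies A1--A3, and A4 with $B=p_w+\epsilon$.
\end{theorem}

A client that lacks clues at the timeout prefers to query, and a node that sees a query prefers to post.

\begin{remark}
\label{rem:timeout}
The timeout is step~3 of the protocol in~\cite{TB}.
The proof of~\cite[Lemma~1]{TB} also relies on it, since the client there conditions its query on whether $k$ clues arrive over the network.
The list of actions in~\cite{TB}, however, allows network replies at any slot, and if late replies count, then A3 is false for $g^\epsilon$ when $p_c>0$.
Indeed, let $k-1$ nodes reply at once, let one more reply at slot~3 with probability $1-\delta$, and let all nodes post if queried.
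For small $\delta>0$, the client prefers waiting to paying $p_c$.
Every node then has its maximum payoff, so this is an insecure equilibrium.
We use the timeout only to prove A3 for $g^\epsilon$.
\end{remark}

We next show that the penalty $p_w+\epsilon$ cannot be lowered by more than $\epsilon$.

\begin{theorem}
\label{thm:punishment}
If $k<N$, then a contract that satisfies A1, A2, and A4 with $B<p_w$ violates A3.
Moreover, $g^\epsilon$ is $\epsilon$-punishment-optimal for all $k\le N-f$.
\end{theorem}

With such a low penalty, a node prefers to withhold when all others post.
This leads to a symmetric equilibrium in which, with positive probability, nobody posts.

Finally, we turn to security.
We call a random vector $\bZ\in\{0,1\}^N$ a \emph{plan}, and write $q_i=\Pr[Z_i=0]$.
The bribes $b_i$ \emph{cover} the plan if, for every rational node~$i$,
\begin{equation}
\label{eq:cover}
q_i\,U(C-p_s+b_i)+(1-q_i)\,U(C-p_w+b_i)\ \ge\ U(C-p_w).
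\end{equation}
Thus each node is compensated for losing its whole stake whenever the plan tells it to withhold.
The condition mentions no contract.
Every equilibrium of $g^\epsilon$ produces a covered plan, and every covered plan works against all contracts without rewards:

\begin{lemma}
\label{lem:extract}
Let $\bY$ be the action vector in a Nash equilibrium of the sub-game under $g^\epsilon$, with bribes $b_i$.
Set $\bZ=\bY$ if $|\bY|<k$, and $\bZ=(1,\ldots,1)$ otherwise.
Then the bribes $b_i$ cover $\bZ$.
\end{lemma}

\begin{lemma}
\label{lem:replay}
Suppose the bribes $b_i$ cover a plan $\bZ$.
Consider the adversary that offers these bribes, samples $\bZ$ independently of the nodes' choices, and sets $x_i=Z_i$ for every corrupt or accepting node $i$.
Under any contract $g$ satisfying A2, the sub-game has a Nash equilibrium whose action vector $\bX$ satisfies $\bX\le\bZ$.
\end{lemma}

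\begin{theorem}
\label{thm:security}
The contract $g^\epsilon$ is security-optimal.
\end{theorem}

\begin{proof}
Fix $p_0\ge0$, and let $g$ be a $(p_0,q)$-tolerant contract satisfying A2.
Take any $p_0$-adversary and any equilibrium under $g^\epsilon$, with action vector $\bY$.
Lemmas~\ref{lem:extract} and~\ref{lem:replay} give a $p_0$-adversary and an equilibrium under $g$, with action vector $\bX$, such that
\[
q\ \le\ \Pr[|\bX|\ge k]\ \le\ \Pr[|\bZ|\ge k]\ =\ \Pr[|\bY|\ge k].
\]
Let $q_0$ be the infimum of the right-hand side over all such adversaries and equilibria.
Then $g^\epsilon$ is $(p_0,q_0)$-tolerant, and $q\le q_0$.
\qed
\end{proof}

\subsection{Probability of Security Failure}
\label{sec:probability}

The proof above never computes $q_0$.
For $U(x)=x^\nu$, the same two lemmas determine it.
Let $m=N-f-k+1$, and for $b\ge0$ define
\[
h(b)=\frac{(p_s+b)^\nu-p_s^\nu}{(p_s+b)^\nu-(p_w+b)^\nu}.
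\]

\begin{theorem}
\label{thm:value}
Let $U(x)=x^\nu$ with $0<\nu\le1$, and let $q^*=h(b^*)$, where $b^*=\min(p_0/m,\,p_s-p_w)$.
Under $g^\epsilon$, for every $p_0$-adversary, every Nash equilibrium of the sub-game fails with probability at most $q^*$.
Conversely, there is one $p_0$-adversary against which every contract satisfying A2 has a Nash equilibrium that fails with probability at least $q^*$.
\end{theorem}

The proof is in Appendix~\ref{app:value}.
For $\nu=1$ we get $q^*=\min\bigl(1,\frac{p_0}{m(p_s-p_w)}\bigr)$, which recovers~\cite[Theorem~5]{TB}.
For $\nu<1$, the value $q^*$ is the lower bound in~\cite[Appendix~C]{TB}.
The attack given there, which splits the budget equally among $m$ nodes, is therefore the best one.

\section{Evaluation}
\label{sec:evaluation}

By Theorem~\ref{thm:value}, the smallest budget that achieves failure probability $q$ is $m\,h^{-1}(q)$.
Table~\ref{tab:bribes} evaluates it for the parameters of~\cite[Section~5]{TB}.
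In each case, the answer is the upper end of the previously known range.

\begin{table}[h]
\centering
\begin{tabular}{||c||c|c||}
\hline
$\nu$ & \ Range in~\cite[Table~2]{TB}\ \ & \ Theorem~\ref{thm:value}, rounded\ \ \\
\hline\hline
\ $0.1$\ \ & $3197.9$ to $13257.7$ & $1.33\cdot10^4$\\ \hline
$0.5$ & $3197.9$ to $6082.5$ & $6.08\cdot10^3$\\ \hline
$0.8$ & $3197.9$ to $3977.5$ & $3.98\cdot10^3$\\ \hline
$1.0$ & $3197.9$ & $3.20\cdot10^3$\\ \hline
\end{tabular}
\smallskip
\caption{Budget in ETH needed for failure probability $10^{-3}$, with $m=10^5$, $p_s=32$~ETH and $p_w=0.0226$~ETH.}
\label{tab:bribes}
\end{table}

\section{Discussion and Future Work}
\label{sec:discussion}

\paragraph{\bf Role of the axioms.}
The proof of Theorem~\ref{thm:security} uses only the bounds $-p_s\le g_i\le0$ on the competing contract.
Giving up symmetry therefore cannot improve worst-case security in the sub-game.

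\paragraph{\bf Utility functions.}
Lemmas~\ref{lem:extract} and~\ref{lem:replay} compare the utilities of one node at a time.
Hence Theorem~\ref{thm:security} also holds when each node has its own strictly increasing concave utility.
We do not compute the best attack on such a committee.

\paragraph{\bf Stronger equilibrium notions.}
Optimality is defined through the worst Nash equilibrium.
We do not address coalitions of nodes, or a version of A3 restricted to subgame perfect equilibria.

\begin{thebibliography}{9}

\bibitem{procurement}
Bahrani, M., Neuder, M., Weinberg, S.M.: Adversarial procurement in blockchains. arXiv:2605.05559 (2026)

\bibitem{slack}
Marsh, B., Ranchal-Pedrosa, A.: Slack and budget breaking in threshold team production. arXiv:2607.06197 (2026)

\bibitem{MT}
Monderer, D., Tennenholtz, M.: K-implementation. Journal of Artificial Intelligence Research \textbf{21}, 37--62 (2004)

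\bibitem{alerting}
Mouallem, M., Breidenbach, L., Eyal, I., Juels, A.: Resilient alerting protocols for blockchains. arXiv:2602.10892 (2026)

\bibitem{MV}
Moulin, H., Vial, J.P.: Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. International Journal of Game Theory \textbf{7}, 201--221 (1978)

\bibitem{myerson}
Myerson, R.B.: Optimal coordination mechanisms in generalized principal--agent problems. Journal of Mathematical Economics \textbf{10}(1), 67--81 (1982)

\bibitem{nash}
Nash, J.: Non-cooperative games. Annals of Mathematics \textbf{54}(2), 286--295 (1951)

\bibitem{PR}
Palfrey, T.R., Rosenthal, H.: Participation and the provision of discrete public goods: A strategic analysis. Journal of Public Economics \textbf{24}(2), 171--193 (1984)

\bibitem{TB}
Tas, E.N., Boneh, D.: Cryptoeconomic security for data availability committees. arXiv:2208.02999 (2022)

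\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:compliant} and~\ref{thm:punishment}}
\label{app:axioms}

\begin{proof}[of Theorem~\ref{thm:compliant}]
A1 and A4 are immediate.
A2 holds because a failed query costs some node $p_s>p_{\mathrm{comp}}$.

For A3, consider two situations.
A client that has fewer than $k$ clues at slot~2, and has not yet queried, gets $0$ by waiting and at least $p_{\mathrm{comp}}-p_c>0$ by querying.
A rational node that sees a query gets at most $C-p_w-\epsilon$ by withholding and $C-p_w$ by posting.
In a Nash equilibrium, neither inferior move is made with positive probability, since correcting just that move would be a profitable deviation.
So, with probability one, either $k$ clues arrive over the network, or the client queries and all $N-f\ge k$ rational nodes post by slot~3.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:punishment}]
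Let $k<N$, and let $g$ satisfy A1, A2, and A4 with $B<p_w$.
Let $D(r)$ be a node's expected utility from posting minus that from withholding, when the other $N-1$ nodes post independently with probability $r$.
This is a polynomial in $r$, and by A1 it is the same for all nodes.
Since $N-1\ge k$, A2 and A4 give
\[
D(1)\ \le\ U(C-p_w)-U(C-B)\ <\ 0.
\]
Take $r=0$ if $D(0)\le0$, and otherwise take a root $r\in(0,1)$ of $D$.
In both cases, posting with probability $r$ is a best response to all other nodes doing the same.

Now let all $N$ nodes, including the corrupt ones, stay silent on the network and answer any query by posting independently with probability $r$.
Let the client ignore the network and fix in advance whether and when to query, choosing the best option against this behavior.
The client cannot do better, as it receives no message on which to condition.
A node can influence neither the query nor the other nodes, so it cannot do better either.
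In this Nash equilibrium, the client gets no clue with probability at least $(1-r)^N>0$, which violates A3.

It follows that $g^\epsilon$ is $\epsilon$-punishment-optimal with $B=p_w+\epsilon$ when $k<N$.
When $k=N$, A4 concerns only $\bx=(1,\ldots,1)$.
Then $g^\epsilon$ satisfies it with $B=\epsilon$, and A2 rules out any constant below $B-\epsilon=0$.
\qed
\end{proof}

\section{Proofs of Lemmas~\ref{lem:extract} and~\ref{lem:replay}}
\label{app:lemmas}

\begin{proof}[of Lemma~\ref{lem:extract}]
Under $g^\epsilon$, a rational node $i$ either pays $p_w$ to post or is slashed by more than $p_w$.
Its payoff is thus always at most $C-p_w+b_i$.
When $Z_i=0$, it has withheld from a failed query, and its payoff is at most $C-p_s+b_i$.
Hence its equilibrium utility is at most the left-hand side of~\eqref{eq:cover}.
That utility is also at least $U(C-p_w)$, which the strategy \post{} guarantees.
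\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:replay}]
We first show that \accept{} is at least as good as \post{} for a rational node $i$, whatever strategies the others use.
Their actions $\bX_{-i}$ are determined by $\bZ$ and their own choices, so we can compare the two strategies on the same sample $(\bZ,\bX_{-i})$.
Let $w$ be the payoff of \post{} on this sample.
By A2, $w\le C-p_w$.
\begin{itemize}
\item If $Z_i=0$, then \accept{} pays at least $C-p_s+b_i$.
Its utility gain over \post{} is at least
\[
U(C-p_s+b_i)-U(C-p_w).
\]
\item If $Z_i=1$, then both strategies produce the same action vector, so \accept{} pays $w+b_i$.
By concavity, its utility gain is
\[
U(w+b_i)-U(w)\ \ge\ U(C-p_w+b_i)-U(C-p_w).
\]
\end{itemize}
The two cases have probabilities $q_i$ and $1-q_i$, so the expected gain is non-negative by~\eqref{eq:cover}.

Every game with finitely many players and pure strategies has a mixed Nash equilibrium~\cite{nash}.
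Take one for the sub-game restricted to the strategies \accept{} and \withhold.
No node gains by switching to \accept, and hence none gains by switching to \post.
The profile is therefore an equilibrium of the unrestricted sub-game.
In it, every node $i$ plays either $Z_i$ or $0$, so $\bX\le\bZ$.
\qed
\end{proof}

If $b_i=0$, then~\eqref{eq:cover} forces $q_i=0$, and \accept{} coincides with \post.
The adversary of Lemma~\ref{lem:replay} thus needs no commitment from nodes that it does not pay.

\section{Proof of Theorem~\ref{thm:value}}
\label{app:value}

\begin{proof}
Since $C=p_s+p_w$, condition~\eqref{eq:cover} reads $q_i\le h(b_i)$.
The function $h$ is continuous, with $h(0)=0$ and $h(p_s-p_w)=1$.
Write its numerator and denominator as integrals of $U'$, and divide both by $U'(p_s+b)$.
For $b>0$, this gives
\[
\frac{h(b)}{b}=
\int_0^1\Bigl(\frac{p_s+b}{p_s+tb}\Bigr)^{1-\nu}dt
\ \bigg/
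\int_{p_w}^{p_s}\Bigl(\frac{p_s+b}{y+b}\Bigr)^{1-\nu}dy .
\]
The first integrand is non-decreasing in $b$ because $t\le1$, and the second is non-increasing because $y\le p_s$.
So $h(b)/b$ is positive and non-decreasing, and $h$ is strictly increasing.

For the upper bound, consider an equilibrium under $g^\epsilon$ that fails with probability $q>0$, and choose $\beta\in(0,p_s-p_w]$ with $h(\beta)=q$.
The plan of Lemma~\ref{lem:extract} satisfies $q_i\le q$ and $q_i\le h(b_i)$ for every rational node $i$.
Hence $q_i\le q\,b_i/\beta$.
This follows from the first inequality if $b_i\ge\beta$, and from the second and the monotonicity of $h(b)/b$ if $b_i<\beta$.
At least $m$ rational nodes withhold in every failure, so
\[
mq\ \le\ \sum_{i=1}^{N-f}q_i\ \le\ \frac{q\,p_0}{\beta}.
\]
Thus $\beta\le b^*$, and $q=h(\beta)\le q^*$.

For the lower bound, offer $b^*$ to each node in $[m]$ and nothing to the rest.
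With probability $q^*$, let $\bZ$ vanish exactly on $[m]$ and on the corrupt nodes, so that $|\bZ|=k-1$.
Otherwise, let $\bZ=(1,\ldots,1)$.
The bribes total at most $p_0$ and cover this plan, so Lemma~\ref{lem:replay} completes the proof.
\qed
\end{proof}

\end{document}
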